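\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polar}{polar}
\newcommand{\mybox}[1]{\begin{tcolorbox}[colback=gray!8,colframe=gray!8,arc=0pt]#1\end{tcolorbox}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf A Duality Lens on Muon's Polar Update:\\ A Short Proof of the Progress Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algname{Muon} is built on a simple operation: replace the gradient by its polar factor. Shulgin, Laing, Orvieto, and Richt\'arik proved that on a matrix quadratic, such a step with exact line search obeys the Kantorovich bound of gradient descent, with the condition number of the iterate in the role normally played by that of the Hessian. Their proof handles the noncommutativity of the two matrices through operator monotonicity of the square root. We give a shorter and more elementary proof of their whole theorem, including its equality case and its tightness claims. The central bound follows from one inner product, between the gradient and a test matrix built from the singular value decomposition of the iterate. No matrix square root is needed. The same inner product identifies every instance on which this bound is attained.
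\end{abstract}

\section{Introduction}

\algname{Muon} \citep{jordan2024} trains the weight matrices of a neural network with orthogonalized updates. Without momentum and with exact orthogonalization, it becomes \algname{PolarGD}, the iteration $X_{k+1}=X_k-\gamma_k\polar(\nabla f(X_k))$, which is steepest descent in the spectral norm \citep{carlson2015,bernstein2024}. A basic question is which condition number controls the speed of this iteration.

\citet{shulgin2026} answer it for a quadratic with Hessian $H$ and minimizer $0$. Their main quantitative result, Theorem~3 of that paper, computes the fraction $p(X)$ of the loss that one line-search step removes at an iterate $X$ of full row rank, and bounds it sharply from both sides. The substantial part is
\[
  p(X)\ge\frac{4\kappa(X)}{(1+\kappa(X))^2}\qquad\text{for every }H\succ0 .
\]
The obstacle is that $p(X)$ involves the singular values of $HX$, which are not determined by those of $H$ and $X$. The original proof therefore studies the matrix $(HXX^\top H)^{1/2}$ and compares it with multiples of $H$, using the operator monotonicity of the square root.

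We avoid this matrix. Only the sum of the singular values of $HX$ matters, and that sum is a dual norm. To bound it from below, it is enough to exhibit one matrix that has small spectral norm and a large inner product with $HX$.

\paragraph{Contributions.} The theorem belongs to \citet{shulgin2026}. This note adds the following.
\begin{itemize}[leftmargin=1.2em,itemsep=0.3em]
\item \textbf{A proof by one test matrix (Section~\ref{sec:progress}).} We derive the bound above from a singular value decomposition (SVD) and the AM--GM inequality for two numbers. The condition for convergence in one step, which the original proof takes from a separate theorem, becomes a consequence. A single family of examples shows that both lower bounds in the theorem are tight. Appendix~\ref{app:main} contains the complete proof.
\item \textbf{The extremal instances (Section~\ref{sec:extremal}).} We determine when the bound holds with equality. In particular, it is strict whenever $H$ and $XX^\top$ do not commute.
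\end{itemize}

\paragraph{Related work.} The only earlier proof of the $\kappa(X)$ bound that we know is that of \citet{shulgin2026}. On the same model, \citet{gonon2026} compare polar and gradient steps under line search, and \citet{jawanpuria2026} prove a fixed-step rate governed by $\lambda_{\min}(H)/\tr(H)$. \citet{lau2025} give linear rates for smooth strongly convex objectives, and these depend on the conditioning of the objective. Our test matrix adapts a classical device for proving the Kantorovich inequality, whose sources we give in Section~\ref{sec:idea}.

\section{Notation and Setup}
\label{sec:setup}

Throughout, $H\in\R^{d\times d}$ is symmetric positive definite, $X\in\R^{d\times m}$, and
\[
  f(X):=\tfrac12\tr(X^\top HX),\qquad G:=\nabla f(X)=HX .
\]
A minimizer $X^\star\neq0$ is covered by reading $X$ as the error $X-X^\star$. The inner product is $\ip{A}{B}:=\tr(AB^\top)$. The symbols $\norm{A}_2$, $\norm{A}_*$, and $\norm{A}_{\mathrm F}$ denote the maximum, the sum, and the Euclidean norm of the singular values of $A$. For $X$ of rank $d$, we set $\kappa(X):=\sigma_{\max}(X)/\sigma_{\min}(X)$.

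\paragraph{The polar direction and duality.} Take a thin SVD $G=\sum_i\sigma_iu_iv_i^\top$ with all $\sigma_i>0$, and put $Q:=\polar(G)=\sum_iu_iv_i^\top$. Then $\ip{G}{Q}=\norm{G}_*$, and $QQ^\top=I_d$ when $\rank(G)=d$. Because $u_i$ and $v_i$ are unit vectors, every $Z\in\R^{d\times m}$ satisfies the standard inequality
\begin{equation}
\label{eq:dual}
  \ip{G}{Z}=\sum_i\sigma_i\,u_i^\top Zv_i\le\norm{Z}_2\norm{G}_* .
\end{equation}

\paragraph{Step sizes.} Exact line search uses the minimizer $\gamma^\star$ of $f(X-\gamma Q)$ over $\gamma\ge0$. A \emph{dual-adapted} step with fixed rate $\gamma$ moves to $X-\gamma\norm{G}_*Q$.

\section{Progress in One Step}
\label{sec:progress}

Both kinds of step are described by the \emph{progress coefficient}
\[
  p(X):=\frac{\norm{HX}_*^2}{\tr(H)\tr(HXX^\top)} .
\]

\begin{theorem}[Progress of \algname{PolarGD}; Theorem~3 of \citealp{shulgin2026}]
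\label{thm:main}
Let $H\succ0$ and $\rank(X)=d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The line-search step is $\gamma^\star=\norm{G}_*/\tr(H)$, and $X^+:=X-\gamma^\star Q$ satisfies
\[
  f(X^+)=f(X)-\frac{\norm{G}_*^2}{2\tr(H)}=\bigl(1-p(X)\bigr)f(X).
\]
A dual-adapted step with rate $\gamma$ multiplies $f$ by $1-\alpha(2-\alpha)p(X)$, where $\alpha:=\gamma\tr(H)$.
\item The coefficient obeys the two lower bounds
\[
  p(X)\ge\frac{\lambda_{\min}(H)}{\tr(H)},\qquad
  p(X)\ge\frac{4\kappa(X)}{(1+\kappa(X))^2}.
\]
\item We have $p(X)\le1$. Equality, which means $X^+=0$, holds exactly when $XX^\top=cI_d$ for some $c>0$.
\item Both lower bounds are tight for all $2\le d\le m$. For every $H$, the first is the infimum of $p(X)$ over $X$ of rank $d$. For every prescribed value of $\kappa(X)$, the second is attained by some pair $(H,X)$.
\end{enumerate}
\end{theorem}

For $d=1$, all three bounds equal $1$. The theorem is proved in Appendix~\ref{app:main}. Here we explain the main step and what it replaces.

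\subsection{One Test Matrix}
\label{sec:idea}

Let $a:=\sigma_{\min}(X)$ and $b:=\sigma_{\max}(X)$. Form $Z$ from $X$ by replacing each singular value $s$ with $s+ab/s$, a number that is at most $a+b$. Pairing $Z$ with the gradient produces exactly the two traces in the denominator of $p(X)$:
\[
  \tr(HXX^\top)+ab\tr(H)=\ip{G}{Z}\le(a+b)\norm{G}_* .
\]
The $\kappa(X)$ bound is the AM--GM inequality applied to the left side.

\mybox{The test matrix depends on $X$ alone, and its inner product with $HX$ is linear in $H$. One test matrix therefore serves all Hessians, whatever their eigenvalues and eigenvectors. This is why $H$ is absent from the bound.}

\paragraph{Relation to classical arguments.} Combining $s+ab/s\le a+b$ with AM--GM is a well-known route to the inequality of \citet{kantorovich1948}; see \citet{diaz1963} and \citet{rennie1963}, and \citet{moslehian2011} for operator versions. \citet{strang1960} extended the Kantorovich inequality to nonsymmetric operators, with singular values in place of eigenvalues. Our addition is to use the resulting matrix $Z$ in~\eqref{eq:dual} as a certificate for the nuclear norm of the product $HX$.

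\subsection{Comparison with the Original Proof}

For the $\kappa(X)$ bound, \citet{shulgin2026} introduce
\[
  R=(HXX^\top H)^{1/2},\qquad T=H^{-1/2}RH^{-1/2},\qquad \rho=H/\tr(H).
\]
They invoke operator monotonicity of the square root to confine the spectrum of $T$ to $[a,b]$, and use two trace identities to rewrite $p(X)$ as $\tr(\rho T)^2/\tr(\rho T^2)$. They then apply $(t-a)(b-t)\ge0$ to $T$ and minimize a rational function of $\tr(\rho T)$. We apply the same scalar inequality directly to the singular values of $X$, which lie in $[a,b]$ by definition. This removes the monotonicity theorem, the change of variables, and the minimization. What is left is~\eqref{eq:dual}, the inequality that makes $Q$ the steepest-descent direction in the first place. We do not recover their formula for $p(X)$ in terms of $T$, which is not part of the theorem.

Table~\ref{tab:compare} lists the other changes. Part~(i) and the first bound in~(ii) already had direct proofs, and we keep those arguments.

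\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Claim & \citet{shulgin2026} & This note\\
\midrule
$\kappa(X)$ bound & operator monotonicity, moments of $T$, minimization & one inner product, AM--GM\\
$p(X)\le1$ & H\"older's inequality for Schatten norms & $f\ge0$\\
Case $p(X)=1$ & a square-root computation and their Theorem~1(iii) & $QQ^\top=I_d$ and the case $\kappa(X)=1$\\
Tightness & two constructions, one of them $2\times2$ & one family, all $2\le d\le m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Beyond the Bound: Extremal Instances}
\label{sec:extremal}

The proof is short enough that its equality cases can be read off. The next statement is a by-product and is not used for Theorem~\ref{thm:main}.

\begin{proposition}[Equality in the $\kappa(X)$ bound]
\label{prop:equality}
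Let $H\succ0$ and $\rank(X)=d$, and put $a=\sigma_{\min}(X)$, $b=\sigma_{\max}(X)$. Then $p(X)=4\kappa(X)/(1+\kappa(X))^2$ if and only if all of the following hold:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item every singular value of $X$ equals $a$ or $b$;
\item $H$ commutes with $XX^\top$;
\item $\tr(HXX^\top)=ab\tr(H)$.
\end{enumerate}
\end{proposition}

Condition~(ii) does not follow from the others. For $X=\diag(1,2)$ and $H=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, conditions (i) and (iii) hold, while $p(X)=17/18>8/9$. For $\kappa(X)>1$, the proposition places every worst case among the commuting two-cluster configurations whose trajectories \citet{shulgin2026} compute.

\section{Conclusion}

The dependence of \algname{PolarGD} on the conditioning of its iterate follows from the duality that defines the method, together with a scalar inequality for the singular values of the iterate. Noncommuting Hessians need no separate treatment, and they never attain the $\kappa(X)$ bound. Like the original theorem, the argument concerns one step and does not control how $\kappa(X_k)$ evolves.

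\begin{thebibliography}{99}
\small

\bibitem[Bernstein and Newhouse(2024)]{bernstein2024}
J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

\bibitem[Carlson et~al.(2015)]{carlson2015}
D.~Carlson, V.~Cevher, and L.~Carin. Stochastic spectral descent for restricted Boltzmann machines. In \emph{AISTATS}, 2015.

\bibitem[Diaz and Metcalf(1963)]{diaz1963}
J.~B. Diaz and F.~T. Metcalf. Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\"o, and L.~V. Kantorovich. \emph{Bull. Amer. Math. Soc.}, 69:415--418, 1963.

\bibitem[Gonon et~al.(2026)]{gonon2026}
A.~Gonon, A.-A. Mu\c{s}at, and N.~Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

\bibitem[Jawanpuria et~al.(2026)]{jawanpuria2026}
P.~Jawanpuria, B.~Garai, and B.~Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

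\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.

\bibitem[Kantorovich(1948)]{kantorovich1948}
L.~V. Kantorovich. Functional analysis and applied mathematics. \emph{Uspekhi Mat. Nauk}, 3(6):89--185, 1948.

\bibitem[Lau et~al.(2025)]{lau2025}
T.~T.-K. Lau, Q.~Long, and W.~Su. PolarGrad: A class of matrix-gradient optimizers from a unifying preconditioning perspective. arXiv:2505.21799, 2025.

\bibitem[Moslehian et~al.(2011)]{moslehian2011}
M.~S. Moslehian, R.~Nakamoto, and Y.~Seo. A Diaz--Metcalf type inequality for positive linear maps and its applications. arXiv:1102.5492, 2011.

\bibitem[Rennie(1963)]{rennie1963}
B.~C. Rennie. On a class of inequalities. \emph{J. Austral. Math. Soc.}, 3:442--448, 1963.

\bibitem[Shulgin et~al.(2026)]{shulgin2026}
E.~Shulgin, S.~Laing, A.~Orvieto, and P.~Richt\'arik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton--Schulz. arXiv:2610.30280, 2026.

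\bibitem[Strang(1960)]{strang1960}
G.~Strang. On the Kantorovich inequality. \emph{Proc. Amer. Math. Soc.}, 11:468, 1960.

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:progress} and~\ref{sec:extremal}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Step 1: the identities.} The gradient has rank $d$, so $QQ^\top=I_d$ and $\tr(Q^\top HQ)=\tr(H)$. Expanding $f$ at the step $\beta=\alpha\norm{G}_*/\tr(H)$,
\[
  f(X-\beta Q)=f(X)-\beta\norm{G}_*+\frac{\beta^2}{2}\tr(H)
  =f(X)-\alpha(2-\alpha)\frac{\norm{G}_*^2}{2\tr(H)} .
\]
The last fraction is $p(X)f(X)>0$, and $\alpha(2-\alpha)$ is largest at $\alpha=1$. This proves~(i).

\emph{Step 2: the lower bounds.} The first follows from
\[
  \norm{G}_*^2\ge\norm{G}_{\mathrm F}^2=\tr(X^\top H^2X)\ge\lambda_{\min}(H)\tr(X^\top HX).
\]
For the second, take an SVD $X=\sum_{i=1}^ds_ix_iy_i^\top$, let $a:=\min_is_i>0$ and $b:=\max_is_i$, and set
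\[
  Z:=\sum_{i=1}^d\Bigl(s_i+\frac{ab}{s_i}\Bigr)x_iy_i^\top .
\]
Then $XZ^\top=XX^\top+abI_d$. Also $\norm{Z}_2\le a+b$, because $a+b-s_i-ab/s_i=(s_i-a)(b-s_i)/s_i\ge0$. By AM--GM and~\eqref{eq:dual},
\begin{equation}
\label{eq:chain}
  2\sqrt{ab\tr(H)\tr(HXX^\top)}\;\le\;\tr(HXX^\top)+ab\tr(H)\;=\;\ip{G}{Z}\;\le\;(a+b)\norm{G}_* .
\end{equation}
Squaring gives $p(X)\ge4ab/(a+b)^2$, which proves~(ii) since $\kappa(X)=b/a$.

\emph{Step 3: the upper bound.} By~(i), $1-p(X)=f(X^+)/f(X)\ge0$, with equality exactly when $X^+=0$. In that case $X=\gamma^\star Q$, so $XX^\top=(\gamma^\star)^2I_d$. Conversely, if $XX^\top=cI_d$, then $\kappa(X)=1$ and (ii) gives $p(X)\ge1$. This proves~(iii).

\emph{Step 4: tightness.} We use the near-rank-deficient iterates of \citet{shulgin2026} with an arbitrary Hessian. Write $H=O\diag(\lambda_1,\dots,\lambda_d)O^\top$ with $O$ orthogonal and the eigenvalues in any order, and put $w:=\lambda_1/\tr(H)$. For $0<\varepsilon\le1$, let $X$ be $O\diag(1,\varepsilon,\dots,\varepsilon)$ followed by $m-d$ zero columns. Then $\kappa(X)=1/\varepsilon$, and $HX$ has singular values $\lambda_1,\varepsilon\lambda_2,\dots,\varepsilon\lambda_d$, so
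\[
  p(X)=\frac{\bigl(w+(1-w)\varepsilon\bigr)^2}{w+(1-w)\varepsilon^2}.
\]
With $\lambda_1=\lambda_{\min}(H)$ and $\varepsilon\to0$, this tends to $w=\lambda_{\min}(H)/\tr(H)$. If instead we fix $\varepsilon$ and choose $H$ with $w=\varepsilon/(1+\varepsilon)$, the numerator is $4\varepsilon^2/(1+\varepsilon)^2$ and the denominator is $\varepsilon$. Hence $p(X)=4\varepsilon/(1+\varepsilon)^2=4\kappa(X)/(1+\kappa(X))^2$. This proves~(iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equality}}

\begin{proof}
The bound is attained exactly when both inequalities in~\eqref{eq:chain} are equalities. For AM--GM, this is condition~(iii). It remains to show that $\ip{G}{Z}=(a+b)\norm{G}_*$ is equivalent to (i) and (ii) together.

\emph{Necessity.} All $d$ singular values $\sigma_i$ of $G$ are positive, so equality forces $u_i^\top Zv_i=a+b$ for every $i$ in~\eqref{eq:dual}. The vector $Z^\top u_i$ has length at most $a+b$, hence $Z^\top u_i=(a+b)v_i$. As the $u_i$ form an orthonormal basis of $\R^d$, we get $Z=(a+b)Q$. Thus $s_i+ab/s_i=a+b$ for every $i$, which is~(i). Moreover,
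\[
  HXX^\top+abH=GZ^\top=(a+b)\sum_i\sigma_iu_iu_i^\top
\]
is symmetric. So $HXX^\top$ is symmetric, which is~(ii).

\emph{Sufficiency.} By~(ii), there is an orthonormal basis in which $H=\diag(\lambda_i)$ and $XX^\top=\diag(s_i^2)$. In this basis $GG^\top=\diag(\lambda_i^2s_i^2)$, so $\norm{G}_*=\sum_i\lambda_is_i$. By~(i), $s_i^2+ab=(a+b)s_i$ for every $i$. Therefore $\ip{G}{Z}=\sum_i\lambda_i(s_i^2+ab)=(a+b)\norm{G}_*$.
\end{proof}

\end{document}
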